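\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tm}{t_{\rm mix}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{On the mixing time of 1D Markov diffusions with a current
and a heavy-tailed invariant density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion on the half line can carry a stationary current $J>0$ if mass is
returned from zero to infinity. The time-changed diffusion of Manita and
Veretennikov needs such a return in order to preserve its target. For all
diffusions of this kind with positive $C^1$ density and diffusion coefficient
and with an inaccessible infinity, the total variation mixing time is found up
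to absolute constants. It is $(1-q)/(Jq)$, where $q=\E e^{-JR}$ and $R$ is the
resistance between two independent samples from the target. The same formula is
proved for non-reversible diffusions of the same regularity on a circle, and for
every irreducible non-reversible nearest-neighbour chain on a cycle in continuous
time. For densities of order $(1+x)^{-m}$, $m>1$, it gives the exact order of the
best mixing time attainable with a given current and a unit mean square of the
diffusion coefficient.
\end{abstract}

\section{Introduction}

Let $\rho$ be a probability density on $[0,\infty)$, for example one with
\begin{equation}\label{tail}
c(1+x)^{-m}\le \rho(x)\le c^{-1}(1+x)^{-m},\qquad m>1,
\end{equation}
and let $\mu(dx)=\rho(x)dx$. Manita and Veretennikov \cite{MV} look for a
diffusion whose law $\mu^\xi_t$ at time $t$, for every initial point $\xi$, obeys
\begin{equation}\label{rate}
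\|\mu^\xi_t-\mu\|_{TV}\le Ce^{-\lambda t},\qquad t\ge0,
\end{equation}
with computable constants that do not involve $\rho'$. We ask how good such a
bound can be.

The starting point is a special feature of their equation: it transports the
density $\rho$ towards zero with a constant nonzero current. With reflection at
zero, $\rho$ is therefore not invariant, and Theorem~1 of \cite{MV} needs a
correction. Invariance is restored if the arriving mass is sent back to infinity.
This leads to a class of non-reversible diffusions in which both the diffusion
coefficient and the current may be chosen freely. We prove matching lower and upper
bounds, with absolute constants, for the mixing time of each member of this class.
Since the return closes the half line into a loop, the proof also covers diffusions
on a circle and chains on a cycle.

The closest earlier results are of two kinds. For birth and death chains, which are
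reversible, the mixing time has the order of the maximal mean hitting time of the
median \cite{CS,DLP}; see \cite{PS} for trees. With a current this description
fails, as the biased walk on a cycle shows, and hitting times of large sets govern
only time averages \cite{PS}. For non-reversible chains on an $n$-cycle with
uniform invariant law, Gerencs\'er \cite{G} proved a lower bound of order $n^2$.
Our result gives, in continuous time, the true order for each individual process
and for an arbitrary invariant law.

General non-reversible processes have been studied through moving targets \cite{SW}
and through singular values of the generator \cite{Ch,EL}. For acceleration by a
drift and the limit of a large drift see \cite{FHPS,HHS}, and for sampling by
regeneration see \cite{WPRS}. We are not aware of an earlier explicit two-sided
estimate which is uniform in the coefficients and in the current.

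Section 2 recalls the known recipes and locates the current in that of \cite{MV}.
Section 3 states the theorem and two corollaries, and Section 4 contains the proofs.
The tools are classical: a harmonic coordinate, the random target identity
\cite[Chapter 2]{AF}, and the coupling of two independent copies.

\section{Quick review: recipes without and with a current}

\subsection{Reversible recipes}

Let $\rho,\sigma\in C^1[0,\infty)$ be strictly positive, and put
\[
a=\tfrac12\sigma^2\rho,\qquad r(x)=\int_0^x\frac{dy}{a(y)}.
\]
For an SDE with diffusion coefficient $\sigma$ and drift $b$, the stationary
Kolmogorov equation for $\rho$ reads $(a'-b\rho)'=0$. Thus $a'-b\rho$ is a constant
$J$, the \emph{current} towards zero, and the SDE is
\begin{equation}\label{sde}
dX_t=\sigma(X_t)\,dW_t+\frac{a'(X_t)-J}{\rho(X_t)}\,dt+d\phi_t ,
\end{equation}
where $\phi$ is the local time of a non-sticky reflection at zero. On $(0,\infty)$
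its generator is
\[
Lg=\rho^{-1}\big((ag')'-Jg'\big).
\]
The usual recipes have $J=0$. They include the Langevin diffusion $\sigma\equiv1$,
the diffusion with affine drift \cite{BSS}, and the tempered diffusions, in which
$\sigma$ is a negative power of $\rho$. For regular polynomial tails and suitable
powers the last ones satisfy \eqref{rate}; see \cite{FR,ST} and the recent
account \cite{MX}.

\subsection{The time change recipe}

In \cite{MV} the Langevin generator is multiplied by
$f^2(x)=1+\int_0^x dy/\rho(y)$. Then $\sigma=f$ and $b=f^2\rho'/(2\rho)$, so that
\[
J=a'-b\rho=\tfrac12(f^2)'\rho=\tfrac12,\qquad e^{Jr}=f^2 .
\]
For a smooth compactly supported $g$ with $g'(0)=0$ we have $\int Lg\,d\mu=Jg(0)$,
which need not vanish. Hence $\mu$ is not invariant for the reflected process. This
boundary term is missing in Step 4 of \cite{MV} (we refer to the arXiv version).
The true invariant density is proportional to the speed density
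$\rho e^{-Jr}=\rho/f^2$, which has order $(1+x)^{-2m-1}$ under \eqref{tail}. We
shall keep the equation and change the boundary rule.

\section{The setting \& main result}

We consider three models, each with a current $J>0$.

\medskip\noindent
{\bf (H) The half line.} Let $S=[0,\infty]$, let $\rho,\sigma$ be as in Section 2,
and assume that $r(\infty)=\infty$. This holds for $\sigma=f$, and by the
Cauchy--Schwarz inequality whenever $\int\sigma^2d\mu<\infty$. The diffusion
\eqref{sde} has the unbounded scale function $(e^{Jr}-1)/J$, whose integral against
the speed density $\rho e^{-Jr}$ is at most $1/J$. So $\infty$ is an entrance
boundary: it is never reached from inside, and the diffusion extends to a
continuous Feller process on $S$ \cite[Chapter 23]{K}.

Run this diffusion until $\phi$ reaches an independent exponential level with
parameter $J/a(0)$. At that moment send the process from $0$ to $\infty$, and start
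afresh. The times between jumps are positive and i.i.d., so this defines a strong
Markov process $X$ for all $t\ge0$. The \emph{resistance} of an interval is
$\int dx/a$ over it. The link between $\infty$ and $0$ is given infinite resistance.

\medskip\noindent
{\bf (C) The circle.} Let $S=\mathbb R/\mathbb Z$, let $\rho,\sigma\in C^1(S)$ be
positive with $\int\rho=1$, and let $X$ solve \eqref{sde} without $\phi$. The
measure $\mu$ and the resistances are defined as before. Up to orientation, every
non-reversible diffusion on $S$ with a positive $\sigma\in C^1$ and a continuous
drift has this form.

\medskip\noindent
{\bf (D) The cycle.} Let $X$ be an irreducible non-reversible continuous time chain
on $S=\mathbb Z/n\mathbb Z$, $n\ge3$, with nearest-neighbour rates $Q(i,i\pm1)$ and
invariant law $\mu$. Put $a_i=\mu_iQ(i,i+1)$. The current
$J=\mu_{i+1}Q(i+1,i)-a_i$ does not depend on $i$, and we orient the cycle so that
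$J>0$. The edge $(i,i+1)$ is given the resistance $J^{-1}\ln(1+J/a_i)\in(0,\infty]$,
and resistances add along arcs.

\medskip
In each model let $R(x,y)$ be the smaller of the resistances of the two arcs joining
$x$ and $y$, with $R(x,x)=0$. In (H) it equals $|r(x)-r(y)|$ for finite $x,y$. Let
$Y,Y'$ be independent with law $\mu$, and put
\begin{equation}\label{theta}
q=\E\,e^{-JR(Y,Y')}\in(0,1),\qquad \Theta=\frac{1-q}{Jq}.
\end{equation}
We use $\|\nu-\mu\|_{TV}=2\sup_B|\nu(B)-\mu(B)|$ and
\[
d(t)=\tfrac12\sup_{\xi\in S}\|\mu_t^\xi-\mu\|_{TV},\qquad
\tm=\inf\{t:\ d(t)\le1/4\}.
\]

\begin{theorem}\label{main}
There are absolute constants $c_0,C_0>0$ such that in each of the models
{\rm (H)}, {\rm (C)}, {\rm (D)} the measure $\mu$ is the unique invariant law, and
\begin{equation}\label{two}
c_0\,\Theta\le\tm\le C_0\,\Theta .
\end{equation}
In particular, \eqref{rate} holds for all $\xi$ with $C=4$ and
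$\lambda=\ln2/(C_0\Theta)$. Conversely, if \eqref{rate} holds for all $\xi$, then
$\lambda\le\ln(2C)/(c_0\Theta)$.
\end{theorem}

The proof gives $c_0=10^{-7}$ and $C_0=1152$; we have not tried to optimise them.
No tail condition is imposed. Thus the equation of \cite{MV}, once equipped with the
return, satisfies \eqref{rate} for every positive $C^1$ density, and its mixing time
is given by \eqref{two} with $J=1/2$ and
$q=\E[f^2(Y\wedge Y')/f^2(Y\vee Y')]$.

The first corollary shows how much can be gained from the current. The second one
shows how much current is needed for a heavy tail.

\begin{corollary}\label{c1}
In the model {\rm (H)} fix $\rho$ and $\sigma$. Then $\Theta(J')\le4\Theta(J)$
whenever $J'\ge J$, and, with $1/\infty=0$,
\[
\frac{c_0}{4}\Big(\int_0^\infty\sigma^2\rho^3dx\Big)^{-1}
\le\inf_{J>0}\tm\le
C_0\Big(\int_0^\infty\sigma^2\rho^3dx\Big)^{-1}.
\]
\end{corollary}

\begin{corollary}\label{c2}
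In the model {\rm (H)} assume \eqref{tail}. The following holds for all $J>0$, with
implied constants depending only on $c$ and $m$.

{\rm (a)} If $\sigma\equiv1$, then $\tm\asymp1+J^{-2/(m+1)}$.

{\rm (b)} Over all positive $\sigma\in C^1$ with $\int\sigma^2d\mu\le1$,
\[
\inf_\sigma\tm\asymp
\begin{cases}
1+J^{-(3-m)/2},&1<m<3,\\
\ln^2(2+1/J),&m=3,\\
1,&m>3.
\end{cases}
\]
\end{corollary}

So, when the return is allowed, no time change is needed: unit noise and $J=1$ mix
in a time of order one for every $m>1$. No current, and no other $\sigma$ with
$\int\sigma^2d\mu\le1$, improves this order.

\section{Proof of Theorem \ref{main} and its corollaries}

Steps 1--5 collect exact identities. The upper bound is proved in Steps 6--7, the
lower bound in Steps 8--9, and the corollaries in Steps 10--11. We write
$\osc g=\sup g-\inf g$, and $|v|_\T$ for the distance from $v$ to $\mathbb Z$.

\medskip\noindent
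{\bf Step 1. Unrolling the loop.}

Let $\tilde S$ be $\mathbb R$ in (C) and $\mathbb Z$ in (D). In (H) let it be
$\mathbb Z\times[0,\infty]$ with the lexicographic order, so that the point $\infty$
of each copy immediately precedes the point $0$ of the next copy. Write $x^+$ and
$x^-$ for the shifts of $x$ by one turn up and down. Extend $\mu$ periodically, and
identify functions on $S$ with periodic functions on $\tilde S$. Let $Z$ be the lift
of $X$; in (H) each jump takes it to the copy below.

The process $Z$ skips no points. Moreover, two independent copies of $Z$ a.s.\ cannot
exchange their order without meeting. Indeed, in (C) they are continuous, and in (D)
they never jump simultaneously. In (H) the law of the diffusion at a fixed positive
time has no atom at zero \cite[Section 4.11]{IM}. So when one copy jumps, the other
is a.s.\ away from zero and continuous.

For $x\le y$ in $\tilde S$ let
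$e(x,y)=\exp(-J\cdot\mbox{resistance of }[x,y])$, with $e(x,x)=1$. Then
\[
e(x,y)e(y,z)=e(x,z)\quad(x\le y\le z),\qquad \kappa:=e(x,x^+)\in[0,1),
\]
and $\kappa$ does not depend on $x$. For $x\le y\le x^+$ let $e_1\ge e_2$ be the two
numbers $e(x,y)$ and $e(y,x^+)$. They are symmetric functions on $S\times S$, and
\begin{equation}\label{e12}
e_1=e^{-JR},\qquad e_1e_2=\kappa,\qquad \kappa\le e_2\le\sqrt\kappa\le e_1 .
\end{equation}
In particular $\kappa\le q^2$.

Fix $x_0\in\tilde S$. For $x<x_0$, an integral over $[x_0,x)$ means minus the
integral over $[x,x_0)$. Put
\[
F(x)=\int_{[x_0,x)}d\mu,\qquad u(x)=F(x)+\tfrac12\mu\{x\}.
\]
Atoms occur only in (D). If $Y$ has law $\mu$ on $[x,x^+)$ and $V$ is independent and
uniform on $[0,1]$, then $F(Y)+V\mu\{Y\}$ is uniform on $[F(x),F(x)+1]$. This variable
differs from $u(Y)$ by at most $\mu\{Y\}/2$. Also $\mu\{y\}/2\le|u(y)-u(x)|$ for all
$y\ne x$ in $\tilde S$. Consequently, for all real $v$ and all $\eta>0$,
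\begin{gather}
\int_{[x,x^+)}u\,d\mu=F(x)+\tfrac12,\qquad
\E|u(Y)-v|_\T\ge\tfrac14-\tfrac12\E\mu\{Y\},\label{unif}\\
\P\big(Y\ne x,\ |u(Y)-u(x)|_\T\le\eta\big)\le4\eta.\label{anti}
\end{gather}

\medskip\noindent
{\bf Step 2. Explicit martingales.}

Let $w$ be a continuous function on $\tilde S$ growing at most linearly in the number
of turns. Define
\[
\Sigma w(x)=\int_{y\ge x}e(x,y)w(y)\,\mu(dy),\qquad
Gw(x)=\int_{[x_0,x)}w\,d\mu+\Sigma w(x).
\]
The first integral converges because $\kappa<1$. Both functions are continuous.

\begin{lemma}\label{mart}
The process $Gw(Z_t)+J\int_0^tw(Z_s)ds$ is a local martingale, and $Gw$ is
non-decreasing if $w\ge0$. If $Z_0\le y$, then $e(Z_t,y)$, stopped when $Z$ hits $y$,
is a martingale.
\end{lemma}

\begin{proof}
Let $g=Gw$ and $\Sigma=\Sigma w$. For the diffusions, differentiation gives
$ag'=J\Sigma$ and $\Sigma'=g'-w\rho$. Hence $g$ is $C^2$ at finite points and
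$Lg=-Jw$. In (C) it remains to apply It\^o's formula.

In (H) we have $\Sigma(\infty)=0$, so a jump changes $g$ by
$-\Sigma(0)=-a(0)g'(0)/J$, the values being taken in the current copy. The jumps have
compensator $(J/a(0))\,d\phi_t$. Their contribution therefore cancels the reflection
term $g'(0)\,d\phi_t$. A start from $\infty$ is handled by applying It\^o's formula from
a small positive time, since $g$ is continuous and $Lg$ is bounded on each copy.

In (D) put $\theta_i=e(i,i+1)=a_i/(a_i+J)$. Then
\[
\Sigma(i)=\mu_iw(i)+\theta_i\Sigma(i+1),\qquad
g(i+1)-g(i)=(1-\theta_i)\Sigma(i+1).
\]
So the generator $L$ of the chain satisfies
\begin{align*}
\mu_iLg(i)&=a_i(1-\theta_i)\Sigma(i+1)-(a_{i-1}+J)(1-\theta_{i-1})\Sigma(i)\\
&=J\theta_i\Sigma(i+1)-J\Sigma(i)=-J\mu_iw(i).
\end{align*}

If $w\ge0$, then $\Sigma\ge0$, and the above formulae show that $g$ does not decrease.
Finally, to the left of $y$ the same relations hold with $g=\Sigma=e(\cdot,y)$ and
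$w=0$, which gives the last claim. (If $y$ is a point $\infty$ and $Z_0<y$, that
martingale is identically zero.)
\end{proof}

Put
\[
H=G1,\qquad M_t=H(Z_t)+Jt,\qquad \delta=H-u,\qquad \bar\delta=\int_S\delta\,d\mu .
\]
Then $M$ is a local martingale. Both $H$ and $u$ are non-decreasing and gain $1$ per
turn. Hence they are defined on $S$ modulo $1$, the function $\delta$ is periodic, and
$\osc\delta\le1$. Summing over turns we find
\begin{equation}\label{H}
H(x)=F(x)+\frac1{1-\kappa}\int_{[x,x^+)}e(x,y)\,\mu(dy).
\end{equation}
In particular $\delta(x)\ge\mu\{x\}/2\ge0$. Now integrate $\delta$ and symmetrise in
$x,y$. The diagonal has weight
$\frac1{1-\kappa}-\frac12=\frac{1+\kappa}{2(1-\kappa)}$, and there $e_1=1$,
$e_2=\kappa$. We obtain
\begin{equation}\label{delta}
2\bar\delta=\frac{\E(e_1+e_2)(Y,Y')}{1-\kappa},\qquad\mbox{so}\qquad
\frac{q}{1-\kappa}\le2\bar\delta\le\frac{2q}{1-\kappa}.
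\end{equation}
By \eqref{unif} we also have
\begin{equation}\label{intH}
\int_{[x,x^+)}H\,d\mu=F(x)+\tfrac12+\bar\delta .
\end{equation}

\medskip\noindent
{\bf Step 3. Hitting times.}

Let $T_y$ be the time at which $X$ hits the projection of $y$, and let
$h(x,y)=\E_xT_y$. For $x\le y\le x^+$ this is the time at which $Z$ hits $\{y^-,y\}$.
Stopping $M$ at $T_y\wedge t$ shows that $h(x,y)\le1/J$. Stopping $e(Z_t,y)$ shows that
$\P_x(Z_{T_y}=y^-)=(1-e(x,y))/(1-\kappa)$. Therefore
\begin{equation}\label{hit}
Jh(x,y)=H(x)-H(y)+\frac{1-e(x,y)}{1-\kappa},\qquad x\le y\le x^+ .
\end{equation}
Adding the same identity for the pair $(y,x^+)$ and using \eqref{e12}, we get
\begin{equation}\label{comm}
J\big(h(x,y)+h(y,x)\big)=\frac{(1-e_1)(1-e_2)}{1-\kappa}\le1-e_1\le1-\kappa .
\end{equation}
Since $h\ge0$ and $H$ is non-decreasing, these two identities also give
\begin{equation}\label{close}
|H(x)-H(y)|_\T\le\frac{1-e_1(x,y)}{1-\kappa}.
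\end{equation}
Integrate \eqref{hit} over $y\in[x,x^+)$. By \eqref{H} and \eqref{intH} the result is
$\frac1{1-\kappa}-\frac12-\bar\delta$, which does not depend on $x$. This is the random
target identity for our models. Together with \eqref{comm} it yields
\begin{equation}\label{kem}
0<K:=\int_Sh(x,y)\,\mu(dy)\le\frac{1-q}{2J}\le\frac\Theta2 .
\end{equation}

\medskip\noindent
{\bf Step 4. Time averages and the invariant law.}

Let $w$ be continuous on $S$ and $w_0=w-\int w\,d\mu$. The function $g=J^{-1}Gw_0$ is
periodic and bounded, so $g(X_t)+\int_0^tw_0(X_s)ds$ is a martingale. Stopping it at
$T_y$ gives
\[
h(x,y)\inf w_0\le g(x)-g(y)\le h(x,y)\sup w_0 .
\]
Integrating in $y$ we see that $\osc g\le K\osc w$. Hence, for any initial law and any
bounded stopping time $T$,
\begin{equation}\label{ces}
\Big|\E\int_0^Tw_0(X_s)\,ds\Big|\le K\osc w .
\end{equation}
Here the filtration may be enlarged by an independent process.

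Take $T=t$ and let $\nu_t=t^{-1}\int_0^t\mu_s^\xi\,ds$. By \eqref{ces}, $\nu_t\to\mu$
in total variation, uniformly in $\xi$. Running the process for a further time $s$
changes $\nu_t$ by at most $2s/t$ in norm. So $\mu$ is invariant, and there is no other
invariant law.

\medskip\noindent
{\bf Step 5. The quadratic variation of $M$.}

Put $\beta=2J\bar\delta$. In (C) and (D) this is the asymptotic variance of the number
of turns per unit time, for which explicit formulae are classical \cite{D,Rei}. We need
a non-asymptotic statement. Let $[M]$ be the quadratic variation of $M-M_0$.

\begin{lemma}\label{qv}
The process $M-M_0$ is a square integrable martingale. There is a function $\chi$ on $S$
with $\osc\chi\le\beta(1-\kappa)/J$ such that $\chi(X_t)+[M]_t-\beta t$ is a martingale.
\end{lemma}

\begin{proof}
Let $w=H-\bar\delta$ and $\chi=2Gw-H^2$. Since $w(y^+)=w(y)+1$, formula \eqref{intH}
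gives
\[
Gw(x^+)-Gw(x)=F(x)+\tfrac12+\Sigma1(x)=H(x)+\tfrac12 .
\]
Thus $\chi$ is periodic, and hence bounded. By Lemma \ref{mart} and It\^o's formula,
\[
2Gw(Z_t)+2J\int_0^tH(Z_s)ds-\beta t\quad\mbox{and}\quad
H^2(Z_t)+2J\int_0^tH(Z_s)ds-[M]_t
\]
are local martingales. So is their difference $\chi(X_t)+[M]_t-\beta t$. Localisation and
monotone convergence give $\E[M]_t\le\beta t+\osc\chi<\infty$, and both martingale claims
follow. Stopping at $T_y$ and dropping $[M]\ge0$, we find
$\chi(y)-\chi(x)\le\beta h(x,y)$. Now use \eqref{comm}.
\end{proof}

\medskip\noindent
{\bf Step 6. Upper bound: the first coupling estimate.}

Let $X^1$ start from $\xi$, and let $X^2$ be an independent stationary copy. If they meet
at a stopping time $\tau$, they may be glued afterwards, so that
$\frac12\|\mu_t^\xi-\mu\|_{TV}\le\P(\tau>t)$. We shall distinguish two cases according to
the size of
\[
\varepsilon=\frac{1-q}{1-\kappa}.
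\]

Let $\tau$ be the first meeting time. Condition on the initial points, and choose lifts
with $Z^1_0\le Z^2_0\le(Z^1_0)^+$. By Step 1 these inequalities persist up to time $\tau$.
So the martingale
\[
N=M^2-M^1=H(Z^2)-H(Z^1)
\]
stays in $[0,1]$ up to that time. The martingales $M^1$ and $M^2$ of the two copies are
independent, and Lemma \ref{qv} gives
\[
\tfrac14\ge{\rm Var}\,N_{\tau\wedge t}=\E\big([M^1]+[M^2]\big)_{\tau\wedge t}
\ge2\beta\,\E(\tau\wedge t)-2\beta\,\frac{1-\kappa}J .
\]
By \eqref{delta}, $\beta\ge Jq/(1-\kappa)$. Therefore
\[
\E\tau\le\frac1{8\beta}+\frac{1-\kappa}{J}\le\frac98\cdot\frac{1-\kappa}{Jq}
=\frac{9\,\Theta}{8\,\varepsilon}.
\]
If $\varepsilon\ge1/256$, Markov's inequality gives $\tm\le1152\,\Theta$.

\medskip\noindent
{\bf Step 7. Upper bound: the case $\varepsilon<1/256$.}

In this case we show that the copies meet long before they go round the loop. Put
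$t=640K$ and
\[
\psi(x)=\int_S|H(x)-H(y)|_\T\,\mu(dy).
\]
This function is continuous with values in $[0,1/2]$, and
$\int\psi\,d\mu\le\varepsilon$ by \eqref{close}. By \eqref{ces} there is a nonrandom
$s\in[0,t]$, depending on $\xi$, for which
\begin{equation}\label{burn}
\E|H(X^2_s)-H(X^1_s)|_\T=\E\psi(X^1_s)\le\varepsilon+\frac K{2t}.
\end{equation}

Let $\tau$ now be the first meeting time in $[s,\infty)$, and let $T=\tau\wedge(s+t)$.
Condition on the positions at time $s$, and choose their lifts so that
$|N_s|=|H(X^2_s)-H(X^1_s)|_\T$. Suppose that $Z^1_s\le Z^2_s$; the other case is
symmetric. On $[s,T]$ the order is preserved, so $N\ge0$ and
\[
|u(X^2)-u(X^1)|_\T\le u(Z^2)-u(Z^1)
=N-\big(\delta(X^2)-\bar\delta\big)+\big(\delta(X^1)-\bar\delta\big).
\]
The integral of the non-negative martingale $N$ over $[s,T]$ has conditional mean at most
$t|N_s|$. Each of the other two terms contributes at most $K$, by \eqref{ces} and
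$\osc\delta\le1$. Removing the conditioning and using \eqref{burn}, we obtain
\begin{equation}\label{area}
\E\int_s^T|u(X^2_v)-u(X^1_v)|_\T\,dv\le\varepsilon t+\tfrac52K\le\frac t{128}.
\end{equation}

Let $B=\{\tau>s+t\}$. For fixed $v\in[s,s+t]$ the variable $X^2_v$ has law $\mu$ and is
independent of $X^1_v$, and $X^1_v\ne X^2_v$ on $B$. Hence \eqref{anti} gives
\[
\E\big[|u(X^2_v)-u(X^1_v)|_\T\,;B\big]\ge\int_0^\infty(\P(B)-4\eta)_+\,d\eta
=\frac{\P(B)^2}8 .
\]
Comparing with \eqref{area} we get $\P(B)\le1/4$. The distance to $\mu$ does not increase
in time, and $\xi$ was arbitrary. So $\tm\le2t\le640\,\Theta$ by \eqref{kem}. The upper
bound in \eqref{two} is proved.

\medskip\noindent
{\bf Step 8. Lower bound: the case $q\le1/50$.}

In this step and the next, fix any $t>\tm$, so that $d(t)\le1/4$. Let $X$ be stationary.
By Lemma \ref{qv}, $\E(M_t-M_0)^2=\beta t$. Since
\[
u(Z_t)-u(Z_0)+Jt=M_t-M_0-\delta(X_t)+\delta(X_0)
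\]
and $\delta\ge0$, we have
\[
\E|u(X_t)-u(X_0)+Jt|_\T\le\sqrt{\beta t}+2\bar\delta .
\]
The function $|\cdot|_\T$ takes values in $[0,1/2]$. So replacing $X_t$ by an independent
sample from $\mu$ changes the left side by at most $d(t)/2\le1/8$. After the replacement it
is at least $1/4-\bar\delta$, by \eqref{unif} and $\delta(x)\ge\mu\{x\}/2$. Hence
\[
\sqrt{\beta t}\ge\tfrac18-3\bar\delta .
\]
By \eqref{delta} and $\kappa\le q^2$ we have $\bar\delta\le q/(1-q^2)$. For $q\le1/50$ this
gives $3\bar\delta\le1/16$ and $\beta\le3Jq$. Therefore
$t\ge1/(768Jq)\ge\Theta/768$.

\medskip\noindent
{\bf Step 9. Lower bound: the case $q>1/50$.}

We first find a point $z\in S$ with
\begin{equation}\label{centre}
\sup_xh(x,z)\le3\cdot6912\,t .
\end{equation}
From any initial point, a set of measure at least $1/3$ is visited by time $t$ with
probability at least $1/3-1/4=1/12$. Let $z_1\le z_2\le z_3$ be quantiles of $\mu$ on
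$[x_0,x_0^+)$ of orders $1/6$, $1/2$, $5/6$. Each of the closed arcs $[z_1,z_2]$,
$[z_2,z_3]$, $[z_3,z_1^+]$ has measure at least $1/3$. If one of them is a single point,
take it for $z$.

Otherwise the three points are distinct, and each arc can be entered only through its ends.
So from any point the set $\{z_1,z_2,z_3\}$ is hit by time $t$ with probability at least
$1/12$. Looking at the arc opposite to $z_i$, we find an index $j(i)\ne i$ with
$\P_{z_i}(T_{z_{j(i)}}\le t)\ge1/24$. A map of a three-point set without fixed points has
only one cycle. Any point $z$ of this cycle is reached from each $z_i$ in at most two steps
of the map.

In both situations $\P_x(T_z\le3t)\ge1/(12\cdot24^2)=1/6912$ for all $x$. The Markov
property gives \eqref{centre}.

Next we show that for every $z$
\begin{equation}\label{trace}
1-q\le8J\sup_xh(x,z).
\end{equation}
Let $z\le x<z^+$. Substitute \eqref{H} into \eqref{hit} for the pair $(x,z^+)$, and shift all
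integrals to $[z,z^+)$. By the multiplicativity of $e$, the result is
\begin{align*}
(1-\kappa)Jh(x,z)={}&\int_{[z,x)}\big(1-e(x,z^+)\big)\big(1-e(z,y)\big)\,\mu(dy)\\
&+\int_{[x,z^+)}\big(1-e(z,x)\big)\,e(x,y)\,\big(1-e(y,z^+)\big)\,\mu(dy).
\end{align*}
The two integrands agree at $y=x$, so this point may be assigned to either integral. Put
\[
p(x)=\frac{1-e(x,z^+)}{1-\kappa},\qquad\mbox{so that}\qquad
1-p(x)=\frac{(1-e(z,x))\,e(x,z^+)}{1-\kappa}.
\]
Both $1-e(z,y)$ and $1-e(y,z^+)$ are at least $\Delta(y):=1-e_1(z,y)$. In the second integral
$e(x,y)\ge e(x,z^+)$. Hence
\[
Jh(x,z)\ge p(x)\int_{[z,x]}\Delta\,d\mu,\qquad
Jh(x,z)\ge(1-p(x))\int_{[x,z^+)}\Delta\,d\mu .
\]
The function $p$ is non-increasing. Take the supremum of the first bound over the initial
segment $\{p\ge1/2\}$ of $[z,z^+)$, and of the second bound over its complement. Adding them,
we get $\int_S\Delta\,d\mu\le4J\sup_xh(x,z)$. The triangle inequality for $R$ gives
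$1-e_1(y,y')\le\Delta(y)+\Delta(y')$, and \eqref{trace} follows.

For $q>1/50$, the bounds \eqref{centre} and \eqref{trace} give
\[
\Theta\le50\,\frac{1-q}J\le50\cdot8\cdot3\cdot6912\,t<10^7t .
\]
This completes the proof of \eqref{two}. The assertions about \eqref{rate} follow from the
standard bound $d(t)\le2\cdot2^{-t/\tm}$ \cite[Section 4.5]{LP}, and from the fact that
\eqref{rate} implies $\tm\le\ln(2C)/\lambda$. \hfill$\square$

\medskip\noindent
{\bf Step 10. Proof of Corollary \ref{c1}.}

The variable $r(Y)$ has a density $\nu$ with $\nu(r(x))=a(x)\rho(x)$. Let $\hat\nu$ be its
characteristic function. By monotone convergence and Plancherel's theorem, as
$J\uparrow\infty$,
\[
Jq=\frac1{2\pi}\int_{\mathbb R}\frac{2J^2}{J^2+k^2}\,|\hat\nu(k)|^2dk
\ \uparrow\ 2\int\nu^2=\int_0^\infty\sigma^2\rho^3dx .
\]
Also $q$ decreases continuously from $1$ to $0$, and $(1-q)/J=\E\int_0^Re^{-Js}ds$ decreases.

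On the range of $J$ where $q\ge1/2$, the quantity $\Theta$ lies between $(1-q)/J$ and twice
this value. On the range where $q\le1/2$, it lies between $1/(2Jq)$ and twice this value. Both
comparison functions decrease, and the two ranges share an endpoint. Hence
$\Theta(J')\le4\Theta(J)$ for $J'\ge J$. Since $\Theta(J')\to(\int\sigma^2\rho^3dx)^{-1}$ as
$J'\to\infty$, the corollary follows from \eqref{two}. \hfill$\square$

\medskip\noindent
{\bf Step 11. Proof of Corollary \ref{c2}.}

In both parts $\int\sigma^2\rho^3dx\le c^{-2}$, so $\Theta\gtrsim1$ by Step 10. Since
$\Theta(J)\le4\Theta(1)$ for $J\ge1$, it remains to treat $J\le1$. Let
$I=\E\min(R(Y,Y'),1/J)$. Then $I/2\le(1-q)/J\le I$. Moreover, for every $\ell>0$,
\begin{equation}\label{I}
I\le2\int_0^\ell r\,d\mu+\frac2J\,\mu[\ell,\infty),\qquad
q\ge\mu[0,1]^2e^{-Jr(1)} .
\end{equation}

(a) Take $\ell=J^{-1/(m+1)}\ge1$. Here $r(x)\lesssim(1+x)^{m+1}$, so \eqref{I} gives
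$I\lesssim\ell^2$ and $q\gtrsim1$. The event $\{Y'\le1,\ Y\ge2\ell\}$ has probability of order
$\ell^{1-m}$, and on it $R\gtrsim\ell^{m+1}=1/J$. Thus $I\gtrsim\ell^2$, and
$\Theta\asymp\ell^2$.

(b) For the upper bound take $\ell=J^{-1/2}$ and
\[
a(x)=\gamma(1+x)^{-(m-1)/2}(1+x/\ell)^{-2},\qquad
A=\int_0^\ell(1+x)^{-(m-1)/2}dx .
\]
Choose $\gamma$ so that $\int a\,dx=1/2$. Then $\sigma^2=2a/\rho$ is admissible. We have
$\ell^{(3-m)/2}\lesssim A\le\ell$ and $1/\gamma\asymp A$. Hence
$r(x)\lesssim A(1+x)^{(m+1)/2}$ for $x\le\ell$. Now \eqref{I} gives
$I\lesssim A^2+\ell^{3-m}\lesssim A^2$. It also gives $q\gtrsim1$, because
$Jr(1)\lesssim J\ell\le1$. So $\Theta\lesssim A^2$, which is the stated order in all three
cases.

For the lower bound take any admissible $\sigma$ and put $\alpha_k=\int_{2^k}^{2^{k+1}}a\,dx$.
Then $\sum_{k\ge0}\alpha_k\le1/2$. By the Cauchy--Schwarz inequality the resistance of
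$[2^k,2^{k+1}]$ is at least $4^k/\alpha_k$. The disjoint events
$\{Y'\le1,\ 2^{k+1}\le Y<2^{k+2}\}$ therefore give
\[
\Theta\ge I/2\gtrsim\sum_{k\ge0}2^{-k(m-1)}\min(4^k/\alpha_k,\,1/J).
\]
Let $j\ge0$ be the integer with $4^j\le1/J<4^{j+1}$. For $m<3$ the term $k=j$ is at least
$2^{j(3-m)}\asymp J^{-(3-m)/2}$. For $m=3$ the terms with $k\le j/2$ contribute at least
\[
\sum_{k\le j/2}\min(1/\alpha_k,2^j)\ge\min\Big(\sum_{k\le j/2}1/\alpha_k,\ 2^j\Big)
\ge\min(j^2/2,\,2^j)\gtrsim j^2 .
\]
Together with $\Theta\gtrsim1$ this proves (b). \hfill$\square$

\begin{remark}
In Step 8 of \cite{MV} the coupling which simply waits for two independent trajectories to
intersect is set aside, because it seemed to require bounds on $\rho'$. Steps 6--9 above show
that in our models this coupling needs no such bounds, and that it gives the mixing time up to
an absolute factor.
\end{remark}

\begin{remark}
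The model {\rm (D)} contains the continuous time form of Gerencs\'er's bound \cite{G}. Let
$\mu$ be uniform and let all rates be at most one. Then $a_i+J\le1/n$, so $s=Jn\le1$ and every
edge has resistance at least $n$. If $sn\ge6$, then
$q\le n^{-1}\sum_{k\in\mathbb Z}e^{-s|k|}\le3/(sn)\le1/2$, whence $\Theta\ge n^2/6$. If
$sn<6$, use that $Y$ and $Y'$ are at least $n/4$ edges apart with probability at least $1/3$.
This gives $1-q\ge(1-e^{-sn/4})/3\gtrsim sn$, and again $\Theta\gtrsim n^2$.
\end{remark}

\begin{remark}
As $J\downarrow0$ in {\rm (H)}, the quantity $\Theta$ tends to
$\E R=2\int_0^\infty\mu[0,x]\,\mu[x,\infty)\,dx/a(x)$. This has the order of the maximal mean
hitting time of the median for the reversible diffusion, in agreement with the results on birth
and death chains quoted in the Introduction. Note also that Theorem~\ref{main} determines the
order of the best $\lambda$ in \eqref{rate} for each fixed prefactor $C\ge4$. It does not
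determine the asymptotic exponent obtained when $C$ may be arbitrarily large.
\end{remark}

\end{document}
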